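\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\law}{\stackrel{\mathcal{L}}{\rightarrow}}
\newcommand{\hrho}{\widehat{\rho}}

\title{A Short Proof of Asymptotic Normality for the\\
Locally Gaussian Partial Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local Gaussian partial correlation (LGPC) measures conditional dependence
through Gaussian correlations fitted locally to normal scores. The main theorem
of Otneim and Tjøstheim states that its estimate is asymptotically normal for
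strongly mixing data, whether the margins are known or estimated. We give a
short, self-contained proof for both the trivariate and the pairwise estimator.
After one rescaling, the estimate is a smooth function of finitely many kernel
averages. These averages, and the effect of estimating the margins, are
controlled by covariance bounds alone. The proof also gives the trivariate
limiting covariance in closed form. The original statement needs some
corrections, which we list and justify.
\end{abstract}

\section{Introduction}

Partial correlations describe conditional dependence completely in a Gaussian
population, and may miss it entirely in other populations. Otneim and Tjøstheim
(2019), hereafter OT, respond by computing the partial correlation of a Gaussian
density that is fitted only near a given point. They call the result the
\emph{local Gaussian partial correlation} (LGPC).

Inference for the LGPC rests on one limit theorem. With $n$ observations and
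bandwidth $b$, the estimate is asymptotically normal at the rate $\sqrt{nb^5}$ if
three variables are fitted jointly, and at the rate $\sqrt{nb^2}$ if they are
fitted in pairs. This is Theorem 3 of OT, which carries their Theorems 1 and 2
over to estimated margins. The existing argument is spread over several papers.
The pairwise case comes from Otneim and Tjøstheim (2017; 2018) and uses a central
limit theorem from Fan and Yao (2003). The trivariate case adapts the expansions
by Tjøstheim and Hufthammer (2013) of two matrices that become singular as
$b\to0$, and leaves the limiting covariance uncomputed. The margins are treated
by a Taylor expansion and a law of the iterated logarithm.

We give a direct proof in three steps. First, a telescoping identity shows that
the relevant kernel averages behave as if the data were independent. Second,
near the point of interest the estimated margins move the observations by almost
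a common shift, which the averages do not detect. Third, measuring the error in
the fitted density value in units of $b$ removes the singularity, and the
implicit function theorem finishes the proof. There is no blocking, no limit
theorem for empirical processes and no expansion of singular matrices. Beyond
elementary facts, the only probabilistic inputs are Lindeberg's theorem for
independent summands and Ibragimov's covariance inequality.

Several ingredients have precedents. The first step is a form of the dependent
Lindeberg method of Rio (1997), Coulon-Prieur and Doukhan (2000) and Bardet et
al.\ (2008), which El Machkouri (2011) applies to kernel estimators under minimal
bandwidth conditions. Geenens, Charpentier, and Paindaveine (2017) show that
estimated margins are negligible for independent bivariate data, using the
empirical copula process. Loader (1996) and Strähl, Ziegel, and Dümbgen (2018)
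study the unrestricted log-quadratic fit through local moments, and Hjort and
Jones (1996) explain how a local likelihood fit matches a density and its
derivatives. What we add is the rescaling for the restricted Gaussian family and
the second-moment treatment of the margins.

Section \ref{sec:lgpc} defines the estimator and its target. Section
\ref{sec:theory} states the theorem and compares it with the statement in OT,
which cannot hold exactly as printed, as the examples in Section
\ref{sec:examples} show. The proofs are in the Appendix. All our references to
OT concern the preprint of September 2019.

\section{The local Gaussian partial correlation}\label{sec:lgpc}

\subsection{Estimation by local likelihood}

Let $\{X_t\}$ be a strictly stationary $p$-variate series having a density, with
marginal distribution functions $F_j$. The normal scores and the
pseudo-observations are
\[
Z_{tj}=\Phi^{-1}(F_j(X_{tj})),\qquad
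\widehat Z_{tj}=\Phi^{-1}(\widehat F_j(X_{tj})),
\]
where $\widehat F_j$ is the empirical distribution function with divisor $n$ or
$n\pm1$. Observations with $\widehat F_j(X_{tj})\geq1$ get kernel weight zero.

A \emph{fit} uses $d$ of the coordinates. In the \emph{trivariate} case $p=d=3$
and there is one fit. In the \emph{pairwise} case $d=2$ and there is one fit for
each pair. We index the fits by $\ell$ when necessary. Otherwise $Z_t$ and the
fixed point $z$ stand for their subvectors in the fit at hand, $f$ is the density
of $Z_t$, and $f_0=f(z)$.

Let $\psi(\cdot,\rho)$ be the centred Gaussian density whose correlation matrix
$R=R(\rho)$ has off-diagonal entries $\rho$, and put $u=\nabla_\rho\log\psi$. The
parameter ranges over a compact set $\Theta$ on which $R$ is positive definite.
With $K_b(y)=b^{-d}K(y/b)$, the estimate $\hrho$ is any maximizer over $\Theta$ of
\begin{equation}\label{eq:lik}
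L_n(\rho)=\frac1n\sum_{t=1}^nK_b(Z_t-z)\log\psi(Z_t,\rho)
-\int K_b(y-z)\psi(y,\rho)\di y ,
\end{equation}
or of the same function with $\widehat Z_t$ in place of $Z_t$. Fixed ratios
between bandwidths can be absorbed in $K$, which may differ between fits.
Collecting the correlations from all fits, the estimated LGPC is $g(\hrho)$, where
\[
g(\rho)=-(R^{-1})_{12}\big/\sqrt{(R^{-1})_{11}(R^{-1})_{22}}.
\]

Let $\rho_b$ maximize the expectation of \eqref{eq:lik}. As in OT, $J_b$ is minus
the Hessian of this expectation at $\rho_b$, and
$M_b=b^d\,\Var\{K_b(Z_t-z)u(Z_t,\rho_b)\}$. We also write
\[
\nu=\int K^2\di w,\qquad V=\int ww^TK\di w,\qquad W=\int ww^TK^2\di w .
\]

\subsection{The population value}

For small $b$ the fit matches the value of $f$ at $z$, and uses any remaining
parameters to approximate the slope of $\log f$. Put $\gamma(\rho)=R^{-1}z$ and
\[
\mathcal S=\{\rho\in\Theta:\psi(z,\rho)=f_0\},\qquad
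\Delta(\rho)=\tfrac12\{\gamma(\rho)+\nabla\log f(z)\}^TV
\{\gamma(\rho)+\nabla\log f(z)\}.
\]
A \emph{match} is a point of $\mathcal S$ if $d=2$, and a minimizer of $\Delta$
on $\mathcal S$ if $d=3$.

If $d=3$, $\rho_0\in\mathcal S$ and $u(z,\rho_0)\neq0$, we can choose smooth local
coordinates $\rho=\chi(a,\tau)$, $(a,\tau)\in\mathbb R\times\mathbb R^2$, with
$\chi(0,0)=\rho_0$ and $a=\log\{\psi(z,\rho)/f_0\}$. Define, at $\tau=0$,
\[
A=\partial_\tau\chi(0,\tau),\qquad
D=\partial_\tau\gamma(\chi(0,\tau)),\qquad
H=\partial^2_\tau\Delta(\chi(0,\tau)).
\]
A match $\rho_0$ is \emph{regular} if it is interior to $\Theta$, if
$u(z,\rho_0)\neq0$ and, when $d=3$, if $H$ is positive definite.

\section{Asymptotic theory}\label{sec:theory}

Put $r_n=\sqrt{nb^2}$ in the pairwise case and $r_n=\sqrt{nb^5}$ in the
trivariate case. Closeness of an observation to $z$ is measured by
$\omega_{t\ell}=(1+|Z_{t\ell}-z_\ell|/b)^{-d-1}$.

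\begin{theorem}\label{thm:main}
Assume the following:
\begin{enumerate}
\item In each fit, $f$ is differentiable at $z$ and there is a unique match
$\rho_0$, which is regular.
\item $\{Z_t\}$ is strongly mixing with coefficients $\alpha_m=o(m^{-2})$.
\item $b\to0$ and $r_n\to\infty$.
\item $\E\,\omega_{0\ell}\omega_{m\ell'}=o(b^d)$ for each $m\geq0$, $\ell$ and
$\ell'$ with $(m,\ell')\neq(0,\ell)$. For some $m_0$, this expectation is
$O(b^{2d})$ uniformly in $m\geq m_0$.
\item $K$ is an even probability density, and $(1+|w|)^kK(w)$ is bounded for
every $k$. If pseudo-observations are used, $K$ is Lipschitz with bounded
support.
\end{enumerate}
Then the following statements hold, both with normal scores and with
pseudo-observations.
\begin{itemize}
\item[(a)] $r_n(\hrho-\rho_b)\law\N(0,\Lambda)$. In the pairwise case $\Lambda$
is diagonal, with the entry $\nu/\{f_0u^2(z,\rho_0)\}$ for each pair. In the
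trivariate case
\begin{equation}\label{eq:Lambda}
\Lambda=\lim_{b\to0}b^2J_b^{-1}M_bJ_b^{-1}=f_0^{-1}AH^{-1}D^TWDH^{-1}A^T .
\end{equation}
\item[(b)] If the $p\times p$ matrix $R(\rho_0)$ is positive definite, then
\[
r_n\{g(\hrho)-g(\rho_b)\}\law
\N\big(0,\nabla g(\rho_0)^T\Lambda\nabla g(\rho_0)\big).
\]
\item[(c)] In the trivariate case, if $\Lambda$ has rank two and
$nb^7\to\infty$, then
\[
\sqrt{nb^3}\,M_b^{-1/2}J_b(\hrho-\rho_b)\law\N(0,I).
\]
\item[(d)] $\rho_b\to\rho_0$. If $f$ is $d$ times continuously differentiable
near $z$, then $\rho_b-\rho_0=O(b^2)$, so that $\rho_0$ may replace $\rho_b$ in
(a) and (b) when $r_nb^2\to0$.
\end{itemize}
\end{theorem}

In place of Condition 1, OT assume that the population score equation
\begin{equation}\label{eq:score}
\int K_b(y-z)u(y,\rho)\{f(y)-\psi(y,\rho)\}\di y=0
\end{equation}
has a unique root, which converges as $b\to0$. Apart from boundary and
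degenerate cases, their assumption implies ours.

\begin{proposition}\label{prop:cond}
Let $f$ be differentiable at $z$ and let $K$ satisfy Condition 5. Suppose that
for small $b$, \eqref{eq:score} has exactly one root $\rho_b$ in $\Theta$, and
that $\rho_b\to\rho_0$. Suppose also that neither $\rho_0$ nor any match lies on
the boundary of $\Theta$, that $u(z,\rho_0)\neq0$ and, if $d=3$, that
$J_b\succeq cb^2I$ for some $c>0$. Then Condition 1 holds.
\end{proposition}

Some exclusion of degenerate points is unavoidable. The pairwise variance divides
by $u^2$, and the limit in \eqref{eq:Lambda} fails to exist at the origin even for
Gaussian data. We claim nothing at the excluded points. The other differences
from OT are as follows.

\emph{Mixing.} OT assume $\sum m^\lambda\alpha_m^\kappa<\infty$ with
$0<\kappa<1$ and $\lambda>\kappa$. Since $\alpha_m$ is nonincreasing, this gives
$\alpha_m=o(m^{-(\lambda+1)/\kappa})$, so Condition 2 is weaker. It refers to the
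whole vector series, as in Theorem 3 of Otneim and Tjøstheim (2018).

\emph{Bandwidth and centring.} The bandwidth condition printed in OT is met by
every sequence $b\to0$. Condition 3 is necessary for a nonconstant normal limit,
because $\Theta$ is bounded. OT centre at $\rho_0$. By the theorem, that is
correct precisely when the normalized difference $\rho_b-\rho_0$ tends to zero.

\emph{Normalization.} OT standardize the trivariate estimate by
$\sqrt{nb^5}J_bM_b^{-1/2}$, which does not give a standard normal limit. Part (a)
gives their rate and part (c) the correct standardization. Our pairwise variance
agrees with Otneim and Tjøstheim (2018), where the factor $\psi^2$ is in the
denominator.

\emph{Clustering.} Condition 4 is not listed in OT, but the result is false
without a condition of this kind. Its first part holds if the $d$ variables in
$\omega_{0\ell}$ and one further variable in $\omega_{m\ell'}$ have a bounded
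joint density. Its second part holds if all $2d$ variables have a joint density
that is bounded uniformly in $m\geq m_0$. Lagged values may therefore be
components of $X_t$.

\emph{Smoothness.} The Taylor expansions in OT presuppose derivatives of $f$,
moments of $K$ and, for pseudo-observations, a bounded gradient of $K$. We have
made such requirements explicit. For known margins our tail condition on $K$ is
stronger than the one they print, though it admits the Gaussian kernel. Their
Theorem 3 assumes bounded support, so nothing is lost there.

\section{Examples}\label{sec:examples}

Let the $Z_t$ be independent trivariate Gaussian vectors with correlations
$\rho_0$ interior to $\Theta$. Then $\rho_b=\rho_0$ for all $b$. For almost every
$z$ we have $u(z,\rho_0)\neq0$, and no coordinate of $\gamma=\gamma(\rho_0)$
vanishes. The equation $\Delta(\rho)=0$ is then the linear system
$R(\rho)\gamma=z$, whose determinant is $-2\gamma_1\gamma_2\gamma_3\neq0$. Hence
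the match is unique, $D$ has rank two, $H=D^TVD$, and Condition 1 holds. This
model also shows why the corrections are needed.

\emph{The printed normalization.} By \eqref{eq:JM} below, $J_b\preceq CM_b$.
Moreover $J_b\to f_0uu^T$ with $u=u(z,\rho_0)$. For $v\perp u$ it follows that
$|M_b^{-1/2}J_bv|^2\leq Cv^TJ_bv\to0$. By (a), the component of
$\sqrt{nb^5}J_bM_b^{-1/2}(\hrho-\rho_0)$ along $v$ tends to zero in probability.

\emph{The bandwidth in (c).} Take $R(\rho_0)=I$ and $z=(2,2,2)$. On the plane
$u^\perp$, the Hessian of $\log\psi(z,\cdot)$ at $\rho_0$ is $-3I$. With
$\zeta_n=r_n(\hrho-\rho_0)$ and $\widehat s=b^{-1}\log\{\psi(z,\hrho)/f_0\}$,
Taylor's formula gives
\[
\sqrt{nb^3}\,u^T(\hrho-\rho_0)
=r_n\widehat s+\{\tfrac32|\zeta_n|^2+o_P(1)\}/\sqrt{nb^7}.
\]
By \eqref{eq:theta} below, $r_n\widehat s$ has a centred normal limit. The
conclusion of (c) would give the left side a centred normal limit too, which is
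impossible if $nb^7$ stays bounded.

\emph{The origin.} At $z=0$ we have $u(bw,\rho_0)=u(0,\rho_0)+O(b^2|w|^2)$, so two
eigenvalues of $J_b$ are $O(b^4)$. Here $J_b$ and $M_b$ are quadratic forms in the
coefficients of the polynomial $w\mapsto u(bw,\rho_0)$, and the matrices of both
forms have positive definite limits. Thus $M_b\succeq cJ_b$, and
$b^2J_b^{-1}M_bJ_b^{-1}\succeq cb^2J_b^{-1}$ is unbounded.

\emph{Repeated values.} Now let $Z_t$ repeat $Z_{t-1}$ with probability $1/2$,
and otherwise be drawn afresh. This series mixes geometrically. Conditionally on
the run lengths, a kernel sum has independent terms weighted by those lengths,
and the squared lengths add up to $3n+o_P(n)$. So \eqref{eq:mu} below holds with
$3\Gamma$ in place of $\Gamma$, and the limiting covariance in (a) is tripled.

\section{Conclusion and outlook}

The limit theory of the LGPC reduces to a central limit theorem for finitely many
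local moments and a smooth change of variables. This also explains the
trivariate rate. The density value fixes one combination of the three
correlations. The other two are found from the slope of the density, at the usual
rate $\sqrt{nb^5}$ for a first derivative in three dimensions, and
\eqref{eq:Lambda} accordingly has rank at most two. At the origin the slope
carries no information, and it would be natural to try a second rescaling there.

\section{Appendix}

The conditions of Theorem \ref{thm:main} are in force in the first three
subsections. The letters $c$ and $C$ denote positive constants. Put
$\omega_t=\sum_\ell\omega_{t\ell}$. This variable is bounded, and
$\E\,\omega_t=O(b^d)$ because each $f$ is bounded near $z$. Note also that
$nb^2\geq nb^d\to\infty$.

\subsection{A central limit theorem for kernel sums}

\begin{lemma}\label{lem:clt}
Let $h_n$ be real functions with $|h_n(Z_t)|\leq\omega_t$. Then
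$\Var\sum_{t=1}^nh_n(Z_t)\leq Cnb^d$, where $C$ does not depend on $h_n$. If
$b^{-d}\Var\,h_n(Z_0)\to\sigma^2$, then
\[
(nb^d)^{-1/2}\sum_{t=1}^n\{h_n(Z_t)-\E h_n(Z_t)\}\law\N(0,\sigma^2).
\]
\end{lemma}

\begin{proof}
Let the complex variables $\zeta$ and $\zeta'$ be functions of $(Z_k)_{k\leq t}$
and $(Z_k)_{k\geq t+m}$ respectively, and write
$\Cov(\zeta,\zeta')=\E\zeta\zeta'-\E\zeta\,\E\zeta'$. The inequality of Ibragimov
(1962), applied to real and imaginary parts, states that
$|\Cov(\zeta,\zeta')|\leq16\alpha_m\|\zeta\|_\infty\|\zeta'\|_\infty$. If
$|\zeta|\leq\omega_t$ and $|\zeta'|\leq\omega_{t+m}$, we therefore have
\[
|\Cov(\zeta,\zeta')|\leq c_m:=C\min(\alpha_m,\ \E\,\omega_0\omega_m+b^{2d}).
\]
By Condition 4, the lags $1\leq m\leq\epsilon b^{-d}$ contribute at most
$C\epsilon b^d+o(b^d)$ to $\sum_{m\geq1}c_m$. By Condition 2, the remaining lags
contribute $o(b^d)$. As $\epsilon>0$ is arbitrary, $\sum_{m\geq1}c_m=o(b^d)$, and
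the variance bound follows.

Fix a real $\lambda$, and put $Y_t=\lambda h_n(Z_t)/\sqrt{nb^d}$,
$S_k=Y_1+\dots+Y_k$ and $\varphi=\E e^{iY_1}$. Telescoping $e^{iS_{k-1}}$ gives
\[
|\E e^{iS_k}-\varphi\,\E e^{iS_{k-1}}|
=\Big|\sum_{j<k}\Cov\big(e^{iS_j}-e^{iS_{j-1}},\,e^{iY_k}-1\big)\Big|
\leq\frac{\lambda^2}{nb^d}\sum_{m\geq1}c_m=o(1/n).
\]
Since $|\varphi|\leq1$, summing over $k$ yields $\E e^{iS_n}-\varphi^n\to0$. We
may thus treat the summands as independent. They are uniformly
$O((nb^d)^{-1/2})=o(1)$, so Lindeberg's theorem applies.
\end{proof}

\subsection{The effect of the pseudo-observations}

\begin{lemma}\label{lem:rank}
If $G$ is Lipschitz with bounded support, then in each fit
\[
\widehat G_n:=(nb^d)^{-1/2}\sum_{t=1}^n
\Big\{G\Big(\frac{\widehat Z_t-z}{b}\Big)-G\Big(\frac{Z_t-z}{b}\Big)\Big\}
\stackrel{P}{\rightarrow}0 .
\]
\end{lemma}

\begin{proof}
We work on the uniform scale, with $U_t=\Phi(Z_t)$,
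$\widehat U_{tj}=\widehat F_j(X_{tj})$ and $v=\Phi(z)$. Put
$h(y)=G((\Phi^{-1}(y)-z)/b)$ on $(0,1)^d$ and $h=0$ elsewhere. For small $b$, $h$
has Lipschitz constant $C/b$ and vanishes outside a cube with centre $v$ and
half-side $rb$, where $r$ is fixed. Let $B$ be the concentric cube with half-side
$2rb$. Then $1(U_t\in B)\leq C\omega_t$, and the density $f_U$ of $U_t$ equals
$f_U(v)+o(1)$ uniformly on $B$.

With $e_j(y)=n^{-1/2}\sum_t\{1(U_{tj}\leq y)-y\}$ we have, almost surely and
uniformly in $t$,
\[
\widehat U_{tj}=U_{tj}+n^{-1/2}e_j(U_{tj})+O(1/n).
\]
The definition of $\alpha_m$ gives
$\E\{e_j(y)-e_j(y')\}^2\leq|y-y'|+2\sum_{m\geq1}\min(\alpha_m,|y-y'|)$. Hence
$\E e_j(y)^2\leq C$ and, by dominated convergence,
\[
\sigma_n:=\max_j\sup_{|y-v_j|\leq2rb}\|e_j(y)-e_j(v_j)\|_2\to0 .
\]
Let $\mathcal E$ be the event that $|e_j(v_j\pm2rb)|\leq rb\sqrt n/2$ for all $j$.
Its probability tends to one. On $\mathcal E$, for large $n$, the monotonicity of
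the empirical distribution functions gives $h(\widehat U_t)=0$ whenever
$U_t\notin B$.

\emph{A common shift is negligible.} For fixed $x\in\mathbb R^d$ let
\[
G_n(x)=(nb^d)^{-1/2}\sum_t\{h(U_t+x/\sqrt n)-h(U_t)\}.
\]
For large $n$ the summands vanish off $B$ and are $O(1/(b\sqrt n))$, so
$\Var\,G_n(x)=O(1/(nb^2))$ by Lemma \ref{lem:clt}. Since a shift does not change
$\int h$,
\[
\E G_n(x)=\sqrt{n/b^d}\int_B\{h(y+x/\sqrt n)-h(y)\}\{f_U(y)-f_U(v)\}\di y
=o(b^{d/2-1}).
\]
As $d\geq2$, it follows that $G_n(x)\to0$ in probability.

\emph{The displacement is almost a common shift.} Fix $\epsilon\in(0,1)$. For
each $j$, cut $[v_j-2rb,v_j+2rb]$ into at most $Cb\sqrt n/\epsilon$ intervals of
length at most $\epsilon/\sqrt n$. Let $\delta_{jk}$ be the sum of
$|e_j(y)-e_j(v_j)|$ over the two endpoints $y$ of the $k$th interval. Then
$\|\delta_{jk}\|_2\leq2\sigma_n$ and, by monotonicity,
$|e_j(y)-e_j(v_j)|\leq\delta_{jk}+\epsilon$ throughout that interval.

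Let $N_{jk}$ count the $t$ for which $U_t\in B$ and $U_{tj}$ lies in the $k$th
interval. Its mean is at most $C\sqrt n\,b^{d-1}\leq C\sqrt{nb^d}$, and its
variance is at most $Cnb^d$ by Lemma \ref{lem:clt}. Thus
$\|N_{jk}\|_2\leq C\sqrt{nb^d}$.

On the event that $\mathcal E$ occurs and $\max_j|e_j(v_j)-x_j|\leq\epsilon$, the
Lipschitz bound gives, for large $n$,
\[
|\widehat G_n-G_n(x)|\leq\mathcal R_n:=
\frac{C}{nb^{d/2+1}}\sum_{j,k}N_{jk}(\delta_{jk}+3\epsilon).
\]
The variable $\mathcal R_n$ does not depend on $x$. The Cauchy--Schwarz
inequality and the bound $\sum_k\E N_{jk}\leq Cnb^d$ give
$\E\mathcal R_n\leq C(\sigma_n/\epsilon+\epsilon)$, with $C$ independent of
$\epsilon$. Finally, the vector $(e_j(v_j))_j$ is tight, so with probability at
least $1-\epsilon$ it lies within $\epsilon$ of one of finitely many fixed points
$x$. Therefore
$\limsup P(|\widehat G_n|>2\kappa)\leq\epsilon+C\epsilon/\kappa$ for every
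$\kappa>0$. Now let $\epsilon\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Reduction to local moments.} Let $P(w)$ be the vector of monomials in $w$ of
degree at most two, beginning with $1$. Define $\eta$ by
\[
\log\psi(z+bw,\rho)
=\log\psi(z,\rho)-b\,w^T\gamma(\rho)-\tfrac12b^2w^TR^{-1}w
=\eta(\rho,b)^TP(w).
\]
Then $L_n(\rho)=L(\rho,b,\widehat\mu)$, where
\[
L(\rho,b,\mu)=\eta(\rho,b)^T\mu-\int K(w)\psi(z+bw,\rho)\di w,\qquad
\widehat\mu=\frac1{nb^d}\sum_t(KP)\Big(\frac{Z_t-z}{b}\Big).
\]
The function $L$ is smooth, also at $b\leq0$. The population criterion is
$L(\rho,b,\mu_b)$, with $\mu_b=\int KP\,f(z+bw)\di w\to\mu_0=f_0\int KP\di w$. In
such integrals the region $|bw|>\epsilon$ contributes $O(b^k)$ for every $k$, so
only the behaviour of $f$ near $z$ matters.

Lemma \ref{lem:clt}, applied to linear combinations, gives
\begin{equation}\label{eq:mu}
\sqrt{nb^d}(\widehat\mu-\mu_b)\law\N(0,\Gamma),\qquad
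\Gamma=f_0\int K^2PP^T\di w .
\end{equation}
The convergence is joint over the fits, and the limits are independent by
Condition 4 with $m=0$. By Lemma \ref{lem:rank}, \eqref{eq:mu} also holds with
pseudo-observations. We use nothing else about the data from here on.

\emph{The pairwise case.} As $(b,\mu)\to(0,\mu_0)$, $L$ converges uniformly on
$\Theta$ to $f_0\log\psi(z,\rho)-\psi(z,\rho)$. This limit is maximized exactly at
the matches, so the maximizers of $L$ converge to $\rho_0$. At
$(\rho_0,0,\mu_0)$, with $u=u(z,\rho_0)$,
\[
\partial_\rho L=0,\qquad \partial^2_\rho L=-f_0u^2\neq0,\qquad
\partial_\mu\partial_\rho L=(u,0,\dots,0).
\]
By the implicit function theorem, the maximizer is a smooth function of $(b,\mu)$
near $(0,\mu_0)$, whose $\mu$-gradient at that point is $(1,0,\dots,0)/(f_0u)$.
Since $\Gamma_{11}=f_0\nu$, part (a) follows from \eqref{eq:mu} and the mean value
theorem.

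\emph{The trivariate case: rescaling.} Put
\[
s=\frac1b\log\frac{\psi(z,\rho)}{f_0},\qquad x=\frac{\mu-\mu_0}{bf_0},
\]
and define $\xi=\xi(s,\rho,b)$ by
$\xi^TP(w)=s-w^T\gamma(\rho)-\frac12b\,w^TR^{-1}w$. Then
$\psi(z+bw,\rho)=f_0e^{b\xi^TP(w)}$. The identity
$e^y-1-y=y^2\int_0^1(1-\lambda)e^{\lambda y}\di\lambda$ shows that, up to a term
not involving $\rho$, $L$ equals $-f_0b^2Q$, where
\begin{equation}\label{eq:Q}
Q(s,\rho,b,x)=\int K\,(\xi^TP)^2\int_0^1(1-\lambda)e^{\lambda b\xi^TP}
\di\lambda\di w-\xi^Tx .
\end{equation}
Regarded as a function of four free arguments, $Q$ is smooth, \emph{also at
$b=0$}. Indeed, $b\xi^TP\leq bs+\frac12z^TR^{-1}z$ and $K$ has all moments.

Let $\widehat x$ and $x_b$ correspond to $\widehat\mu$ and $\mu_b$.
Differentiability of $f$ at $z$ and \eqref{eq:mu} give
\begin{equation}\label{eq:x}
x_b\to x_0=\int KP\,w^T\nabla\log f(z)\di w,\qquad
r_n(\widehat x-x_b)\law\N(0,\Gamma/f_0^2).
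\end{equation}
In particular $\widehat x\to x_0$ in probability. Since $K$ is even,
\begin{equation}\label{eq:Q0}
Q(s,\rho,0,x_0)=\tfrac12s^2+\Delta(\rho)+\text{constant}.
\end{equation}

\emph{Locating the maximizer.} Let $b\to0$ through nonzero values, let
$x\to x_0$, and let $\rho$ maximize $L$ over $\Theta$. The vector $b\xi$ is
bounded on $\Theta$. Restricting the integral in \eqref{eq:Q} to a large ball, on
which $\int KPP^T$ is positive definite, we get $Q\geq c|\xi|^2-|\xi||x|$. On the
other hand, $Q\leq Q(0,\rho_0,b,x)=O(1)$ at the maximizer. Hence $s$ is bounded.
Every limit point $(s^*,\rho^*)$ therefore has $\rho^*\in\mathcal S$, and
$\frac12s^{*2}+\Delta(\rho^*)\leq\Delta(\rho_0)$ by \eqref{eq:Q0}. So $s^*=0$ and
$\rho^*$ is a match, that is, $(s,\rho)\to(0,\rho_0)$.

\emph{The limit law.} Use the coordinates $\theta=(s,\tau)$, with
$\rho=\chi(bs,\tau)$, and put $q(\theta,b,x)=Q(s,\chi(bs,\tau),b,x)$. This
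function is smooth near $(0,0,x_0)$. At that point, by \eqref{eq:Q0} and
\eqref{eq:Q},
\[
\partial_\theta q=0,\qquad
\partial_\theta^2q=\mathcal H:=\diag(1,H),\qquad
\partial_x\partial_\theta q=-\Xi^T,
\]
where $\Xi=\partial_\theta\xi$ satisfies $\Xi^TP(w)=(1,-w^TD)^T$. By the previous
step and the implicit function theorem, the optimal $\theta$ is a smooth function
of $(b,x)$ near $(0,x_0)$, with $x$-derivative $\mathcal H^{-1}\Xi^T$ at that
point. Its values $\widehat\theta$ at $(b,\widehat x)$ and $\theta_b$ at $(b,x_b)$
thus satisfy, by \eqref{eq:x},
\begin{equation}\label{eq:theta}
r_n(\widehat\theta-\theta_b)\law\N(0,\mathcal H^{-1}\mathcal M\mathcal H^{-1}),
\qquad \mathcal M=f_0^{-2}\Xi^T\Gamma\Xi=f_0^{-1}\diag(\nu,D^TWD).
\end{equation}
Let $T_b=\partial\rho/\partial\theta$ at $\theta_b$. Then $T_b\to(0\;\;A)$,
$\|T_b^{-1}\|=O(1/b)$, and
\begin{equation}\label{eq:rho}
\hrho-\rho_b=T_b(\widehat\theta-\theta_b)+O_P(r_n^{-2}).
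\end{equation}
This proves (a) with the last expression in \eqref{eq:Lambda}.

It remains to bring in $J_b$ and $M_b$. The Hessian $-J_b$ is taken at a
stationary point, and $T_b^Tu(z+bw,\rho_b)=b\{\Xi+o(1)\}^TP(w)$. The chain rule
therefore gives
\begin{equation}\label{eq:JM}
T_b^TJ_bT_b=f_0b^2\{\mathcal H+o(1)\},\qquad
T_b^TM_bT_b=f_0^2b^2\{\mathcal M+o(1)\}.
\end{equation}
Hence
$b^2J_b^{-1}M_bJ_b^{-1}
=T_b\{\mathcal H^{-1}\mathcal M\mathcal H^{-1}+o(1)\}T_b^T\to\Lambda$,
which completes (a).

\emph{Part (b).} In both cases $\rho_b\to\rho_0$, and $g$ is smooth near
$\rho_0$. So (b) follows from (a) and the mean value theorem.

\emph{Part (c).} The rank assumption makes $\mathcal M$ positive definite. Let
$Y_n$ be the statistic in (c), and put $C_b=(f_0b)^{-1}T_b^TM_b^{1/2}$. By
\eqref{eq:rho} and \eqref{eq:JM}, $C_bC_b^T\to\mathcal M$ and
\[
C_bY_n=\{\mathcal H+o(1)\}
\big\{r_n(\widehat\theta-\theta_b)+O_P((nb^7)^{-1/2})\big\}
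\law\N(0,\mathcal M).
\]
Every subsequence has a further subsequence along which $C_b$ converges to some
$C_*$ with $C_*C_*^T=\mathcal M$. Along it, $Y_n\law\N(0,I)$.

\emph{Part (d).} Replace $f$ by its Taylor polynomial of degree $d-1$ at $z$. This
changes $\mu_b$ (if $d=2$) or $x_b$ (if $d=3$) by $O(b^2)$, and hence changes
$\rho_b$ by $O(b^2)$. After the replacement, $\mu_b$ and $x_b$ are polynomials in
$b$, so the maximizer is a smooth function of $b$ on both sides of zero. It is an
even function, since the substitution $w\mapsto-w$ shows that the criterion is
even in $b$. It therefore equals $\rho_0+O(b^2)$. \qed

\subsection{Proof of Proposition \ref{prop:cond}}

Substitute $y=z+bw$ in \eqref{eq:score}. The terms linear in $w$ integrate to
zero, leaving $u(z,\rho_b)\{f_0-\psi(z,\rho_b)\}=o(b)$. Hence
$\psi(z,\rho_b)=f_0+o(b)$ and $\rho_0\in\mathcal S$. If $d=2$, then $\rho_0$ is an
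isolated point of $\mathcal S$, because $u(z,\rho_0)\neq0$. If $d=3$, the
coordinates $\theta_b$ of $\rho_b$ tend to zero. Passing to the limit in
$\partial_\theta q(\theta_b,b,x_b)=0$ and in the first identity of \eqref{eq:JM},
we find that $\tau=0$ is stationary for $\Delta(\chi(0,\tau))$, with
$f_0H\succeq cA^TA$. Thus $H$ is positive definite, and $\rho_0$ is a strict local
minimizer of $\Delta$ on $\mathcal S$.

In both cases a match exists, and some open ball $N$ around $\rho_0$ has no other
match in its closure. Suppose there were a match outside $N$. The arguments that
located the maximizer apply to the compact set $\Theta\setminus N$, with this
match in place of $\rho_0$. They show that the maximizers of $L(\cdot,b,\mu_b)$
over $\Theta\setminus N$ accumulate only at matches, and these are interior points
of $\Theta\setminus N$. For small $b$ we would obtain a second root of
\eqref{eq:score}, a contradiction. So $\rho_0$ is the only match. \qed

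\section*{References}

Bardet, Jean-Marc, Paul Doukhan, Gabriel Lang, and Nicolas Ragache. 2008.
``Dependent Lindeberg Central Limit Theorem and Some Applications.''
\emph{ESAIM: Probability and Statistics} 12: 154--72.

Coulon-Prieur, Clémentine, and Paul Doukhan. 2000. ``A Triangular Central Limit
Theorem Under a New Weak Dependence Condition.'' \emph{Statistics and Probability
Letters} 47: 61--68.

El Machkouri, Mohamed. 2011. ``Asymptotic Normality of the Parzen--Rosenblatt
Density Estimator for Strongly Mixing Random Fields.'' \emph{Statistical
Inference for Stochastic Processes} 14: 73--84.

Fan, Jianqing, and Qiwei Yao. 2003. \emph{Nonlinear Time Series: Nonparametric
and Parametric Methods}. Springer.

Geenens, Gery, Arthur Charpentier, and Davy Paindaveine. 2017. ``Probit
Transformation for Nonparametric Kernel Estimation of the Copula Density.''
\emph{Bernoulli} 23 (3): 1848--73.

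Hjort, Nils Lid, and M. C. Jones. 1996. ``Locally Parametric Nonparametric
Density Estimation.'' \emph{The Annals of Statistics} 24 (4): 1619--47.

Ibragimov, I. A. 1962. ``Some Limit Theorems for Stationary Processes.''
\emph{Theory of Probability and Its Applications} 7 (4): 349--82.

Loader, Clive R. 1996. ``Local Likelihood Density Estimation.'' \emph{The Annals
of Statistics} 24 (4): 1602--18.

Otneim, Håkon, and Dag Tjøstheim. 2017. ``The Locally Gaussian Density Estimator
for Multivariate Data.'' \emph{Statistics and Computing} 27 (6): 1595--1616.

---------. 2018. ``Conditional Density Estimation Using the Local Gaussian
Correlation.'' \emph{Statistics and Computing} 28 (2): 303--21.

---------. 2019. ``The Locally Gaussian Partial Correlation.'' arXiv:1909.09681.

Rio, Emmanuel. 1997. ``About the Lindeberg Method for Strongly Mixing
Sequences.'' \emph{ESAIM: Probability and Statistics} 1: 35--61.

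Strähl, Christof, Johanna F. Ziegel, and Lutz Dümbgen. 2018. ``Local Estimation
of a Multivariate Density and Its Derivatives.'' arXiv:1812.09322.

Tjøstheim, Dag, and Karl Ove Hufthammer. 2013. ``Local Gaussian Correlation: A
New Measure of Dependence.'' \emph{Journal of Econometrics} 172 (1): 33--48.

\end{document}
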